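# A Short Proof for Optimal Roommate Assignment in Wards with Single and Double Rooms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals would like patients who share a room to get along, but they also have to respect room capacities and keep women and men apart. Brandt, Büsing and Engelhardt showed that, in a ward with $R$ single and double rooms, a most compatible assignment can be found in $\mathcal O(n^3)$ time, where $n=2R$. They reduce the problem to minimum-weight perfect matching and verify the reduction with Tutte's theorem and several counting arguments. We give a simpler proof using a different graph, in which a single room is a double room with one permanently blocked bed. The edges of a perfect matching can then be handed out directly to the rooms. The proof also decides feasibility, and it allows every single room to have its own scoring function.

## 1. Introduction

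Most patients in a shared hospital room do not choose their roommate. The choice is made by the staff as part of the patient-to-room assignment problem (PRA). Brandt, Büsing and Engelhardt [1] isolated this choice for one day and called it the roommate problem (RMP). Their main theorem [1, Theorem 4] states that RMP can be solved in cubic time if all rooms have one or two beds, however compatibility is scored.

For a full ward of double rooms, RMP is just a perfect matching problem. The work lies in handling empty beds and single rooms together, since a matching must not form more pairs of patients than there are double rooms. In [1], this is ensured by calculating how many single rooms must be occupied and forcing that many patients to stay alone. We instead give *every* single room a vertex of its own, whether or not the room is used. This vertex marks the matching edge that belongs to the room, so we never have to count how many patients are paired or alone.

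Section 2 reviews related work, and Section 3 defines RMP. Section 4 contains the complete proof. In Section 5, we extend it to more general scores, and in Section 6, we compare it with the original proof.

## 2. Literature

PRA was formalized by Demeester et al. [5]. Büsing, Knust and Krabs [3] studied its combinatorial structure and proved that restricting patients to certain rooms makes it NP-complete, even if all rooms are double rooms. Similarly, Chan et al. [4] showed that maximizing welfare in double rooms is NP-hard when people value both their room and their roommate.

The closest work is [1], which contains the only earlier proof of the theorem that we know of. We take from it the plan of padding the patients to $2R$ vertices, charging each edge the score of the patients on it, and computing one perfect matching. Huang, Kitch and Melas-Kyriazi [7, proof of Corollary 3] use the same kind of padding, with "ghost" tenants, in a model where every room can hold two people. Single rooms are treated as double rooms in [2], for an objective where the extra bed makes no difference and need not be blocked. More generally, transforming constrained matching problems into ordinary ones is a standard technique, see, e.g., Plesník [9]. Our contribution is only the choice of auxiliary vertices for RMP and the shorter argument that it permits.

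We use one external result, the same matching algorithm that is used in [1]. It is the cubic-time implementation, due to Gabow and to Lawler, of Edmonds' algorithm [6]; see [8, Chapter 11].

> **(MWPM)** Given an undirected graph with $n$ vertices and rational edge weights, one can find a perfect matching of minimum weight, or decide that there is no perfect matching, in $\mathcal O(n^3)$ time.

## 3. Problem Definition

Let $\mathcal P$ be the set of patients who need a bed on a given day. It is partitioned into the female patients $\mathcal F$ and the male patients $\mathcal M$. The ward has a set $\mathcal R$ of $R$ rooms, and room $r$ has $c_r\in\{1,2\}$ beds. There are $R_1$ single rooms and $R_2$ double rooms, and we put $n:=2R$.

A scoring function $w$ gives each set $S\subseteq\mathcal P$ a value $w(S)\in\mathbb N_0$, with lower values indicating a better fit. We assume nothing else about $w$. In particular, empty rooms and patients without a roommate may have positive scores. As in [1], $w$ is a black box. Its evaluations and arithmetic operations count as one step each.

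**Definition 1 (RMP [1]).** A family $\mathcal S=(S_r)_{r\in\mathcal R}$ of possibly empty subsets of $\mathcal P$ is a *feasible assignment* if

1. each patient belongs to $S_r$ for exactly one room $r$,
2. no $S_r$ contains both a female and a male patient, and
3. $|S_r|\le c_r$ for every room $r$.

RMP asks for a feasible assignment that minimizes $w(\mathcal S):=\sum_{r\in\mathcal R}w(S_r)$.

## 4. Complexity

An instance with more patients than beds is infeasible, so let $|\mathcal P|\le R_1+2R_2$. We define a graph $G$ whose vertices are

- the patients,
- $R_1+2R_2-|\mathcal P|$ *vacancies*, one for each spare bed, and
- a *blocker* $b_r$ for each single room $r$.

These are $2R_1+2R_2=n$ vertices. Any two of them are adjacent, **unless they are a female and a male patient, or two blockers**. The weight of an edge $e$ is the score of the patients on it, i.e.,

$$\ell(e):=w(e\cap\mathcal P).$$

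Table 1 shows how rooms and edges are meant to correspond. We verify this correspondence first from assignments to matchings, and then in the other direction.

| Room $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Beds $c_r$ | 1 | 1 | 2 | 2 | 2 |
| Patients $S_r$ | $\{f_1\}$ | $\emptyset$ | $\{f_2,f_3\}$ | $\{m_1\}$ | $\emptyset$ |
| Edge | $\{f_1,b_1\}$ | $\{v_1,b_2\}$ | $\{f_2,f_3\}$ | $\{m_1,v_2\}$ | $\{v_3,v_4\}$ |

*Table 1: An assignment of four patients and a corresponding perfect matching, with vacancies $v_1,\dots,v_4$.*

**Lemma 2.** *For every feasible assignment $\mathcal S$, there is a perfect matching of $G$ with weight $w(\mathcal S)$.*

*Proof.* Place the vacancies in the beds that $\mathcal S$ leaves empty, one per bed, and add $b_r$ to each single room $r$. Now every vertex is in exactly one room, and every room holds exactly two vertices. These two are adjacent, because no room holds patients of both sexes or two blockers. Hence the pairs form a perfect matching, and the pair in room $r$ has weight $w(S_r)$. ∎

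**Lemma 3.** *From every perfect matching $H$ of $G$, we obtain in $\mathcal O(n)$ time a feasible assignment with score $\ell(H)$.*

*Proof.* The matching has $R$ edges, and none of them contains two blockers. So we can give each single room $r$ the edge containing $b_r$, and each double room one of the remaining $R_2$ edges. Let $S_r$ be the set of patients on the edge given to $r$. The weight of this edge is $w(S_r)$, so $w(\mathcal S)=\ell(H)$.

Condition 1 holds because $H$ is a perfect matching. Condition 2 holds because no edge joins $\mathcal F$ to $\mathcal M$. Condition 3 holds because an edge has two ends, and in a single room one of them is a blocker. ∎

**Theorem 4** ([1, Theorem 4]). *For RMP with capacities $c_r\in\{1,2\}$, one can compute an optimal assignment, or decide that no feasible assignment exists, in $\mathcal O(n^3)$ time.*

*Proof.* Reject the instance if there are more patients than beds. Otherwise, build $G$ in $\mathcal O(n^2)$ time and apply (MWPM). If $G$ has no perfect matching, the instance is infeasible by Lemma 2. If $H$ is a perfect matching of minimum weight, Lemma 3 yields a feasible assignment with score $\ell(H)$, and by Lemma 2 no feasible assignment has a smaller score. ∎

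Note that any proof of Theorem 4 has to use or supply a cubic-time algorithm for weighted matching. To see this, take a graph with $2R$ vertices and edge weights in $\mathbb N_0$ that sum to $W$. Regard its vertices as female patients in a ward of $R$ double rooms. Score each edge by its weight and every other set by $W+1$. Since all beds must be used, the feasible assignments with score at most $W$ are exactly the perfect matchings of the graph, with their edges distributed over the rooms.

## 5. Measuring the roommate fit room by room

Single rooms may differ, e.g., because only some of them are suitable for isolation. Since each blocker identifies its room, the proof covers such differences as well. In the following, a score of $\infty$ means that an occupancy is forbidden.

**Corollary 5.** *Theorem 4 remains true if each single room $r$ has its own scoring function $w_r$, the double rooms share a scoring function $w$, and all scores lie in $\mathbb Q\cup\{\infty\}$.*

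*Proof.* Put $\ell(e):=w_r(e\cap\mathcal P)$ if $b_r\in e$, and $\ell(e):=w(e\cap\mathcal P)$ if $e$ contains no blocker. In both lemmas, the edge of a single room $r$ contains $b_r$, and the edge of a double room contains no blocker. Thus the weight of each matching edge is still the score of its room. Delete the edges of weight $\infty$ and argue as in Theorem 4. ∎

If the double rooms have individual scoring functions too, the problem contains the welfare maximization problem of [4] and is NP-hard.

## 6. Conclusion

We proved the main theorem of [1] in full, with the same running time and the same matching subroutine.

The graph in [1] has $\alpha=\max\{|\mathcal P|-2R_2,0\}$ auxiliary vertices that are adjacent only to patients. Its analysis assumes a feasible instance with $R_2\ge1$ and has three parts:

1. A case analysis with Tutte's theorem shows that a perfect matching exists.
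2. A counting argument by contradiction shows that a perfect matching forms at most $R_2$ pairs of patients.
3. To turn an assignment into a matching, one shows that at least $\alpha$ patients are alone, and that the number of leftover auxiliary vertices is nonnegative and even.

The first part could be deduced from the third, but the threshold $\alpha$ and the counting in the other two parts would remain. With one blocker per single room, none of this is needed, and neither are the two assumptions. Lemma 2 only fills the rooms up to two occupants, and Lemma 3 only hands one edge to each room.
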